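# Symmetry and strong convergence of a multi-step proximal point algorithm: a sharp spectral threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether symmetry of the data forces strong convergence of the multi-step proximal point algorithm of Khan and Maqbool, whose $n$-th round consists of a resolvent step and averaged steps with the powers $T_m^n,\dots,T_1^n$. Consider even convex functions on a Hilbert space and normal linear contractions with spectra in $\{re^{\mathrm i\theta}: r\le e^{-|\theta|\eta(|\theta|)}\}$, where $\eta$ is continuous and nondecreasing. We prove that the algorithm converges strongly for all such data if and only if $\int_0^1\sqrt{\eta(\theta)}\,d\theta/\theta=\infty$. In particular, strong convergence can fail for two linear isometries, and for one firmly nonexpansive linear mapping together with a quadratic function. For commuting data, it holds for all continuous odd total asymptotically nonexpansive mappings under the usual summability and growth conditions.

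**Keywords and Phrases:** Proximal point algorithm, Total asymptotically nonexpansive mapping, Odd mapping, Normal operator, Strong convergence.

**2020 Mathematics Subject Classification:** 47H09, 47H10, 47J26, 65K10.

## 1. Introduction

Convex minimization and fixed point theory meet in the resolvent of a convex function, whose fixed points are the minimizers. Iterating resolvents gives the proximal point algorithm (PPA) of Martinet [17] and Rockafellar [19]. In a Hilbert space it converges weakly, and Güler [13] showed that it need not converge strongly. Bačák [3] carried the weak convergence theorem over to Hadamard spaces.

To find a minimizer which is also a common fixed point of asymptotically nonexpansive mappings, one combines the PPA with the modified Mann iteration of Schu [21]; see, for example, [11]. Khan and Maqbool [15] proposed a multi-step scheme of this kind, (3.1) below, for total asymptotically nonexpansive mappings $T_1,\dots,T_m$. Only high powers of such mappings are nearly nonexpansive, so the $n$-th round uses $T_i^n$. The hypotheses on the data which give strong convergence in [15] are compactness or an error bound, called Condition (I).

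In Hilbert spaces there is another classical source of strong convergence, namely symmetry. The PPA converges strongly for even functions [9], as does the gradient flow [10]. Baillon, Bruck and Reich [5] proved the same for the iterates of an odd averaged mapping. For one linear mapping, this was recently extended to variable parameters [8, 6]. Strong convergence is also known for quasi-periodic products of orthogonal projections [20] and for products of a decreasing sequence of positive contractions [2]. It can fail for products of projections taken in an unrestricted order [16], but the order in (3.1) is cyclic. This suggests a question which does not appear to have been raised:

*Does the multi-step algorithm converge strongly when the function is even and the mappings are odd, or at least when the mappings are linear?*

The answer is negative, and the powers are responsible. If $T$ rotates a plane through an angle close to $2\pi/n$, then $T^n$ is again close to the identity on that plane. A succession of such resonances can carry the iterates through infinitely many dimensions. Damping suppresses the effect, and we determine exactly how much damping is needed. For example, for normal contractions the spectral restriction
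$$|\lambda|\le \exp\Big(-\frac{|\arg\lambda|}{\log^{p}(e\pi/|\arg\lambda|)}\Big),\qquad p\ge0,$$
guarantees strong convergence if and only if $p\le2$.

Section 2 fixes the terminology and records three lemmas. Section 3 proves both halves of the spectral criterion and then treats commuting nonlinear mappings.

## 2. Preliminaries

Let $H$ be a real Hilbert space and $C\subset H$ a nonempty closed convex set with $C=-C$. Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$, and $F(T)$ is the fixed point set of $T$. We write $A\lesssim B$ if $A$ is at most a constant multiple of $B$.

A mapping $T:C\to C$ is *odd* if $T(-x)=-Tx$. It is *total asymptotically nonexpansive* [1] if
$$\|T^nx-T^ny\|\le\|x-y\|+\nu_n\,\xi(\|x-y\|)+\mu_n\qquad(x,y\in C,\ n\ge1),$$
where $\nu_n,\mu_n\ge0$ tend to $0$ and $\xi$ is continuous and strictly increasing with $\xi(0)=0$. The conditions used in [15] are:

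(C1) $\sum\nu_n<\infty$ and $\sum\mu_n<\infty$;

(C2) $\xi(r)=O(r)$ as $r\to\infty$.

For a finite family they provide a summable sequence $\beta_n\geq0$ such that
$$\|T_i^nx-T_i^ny\|\le(1+\beta_n)\|x-y\|+\beta_n.\tag{2.1}$$
For odd mappings, (2.1) also holds with both differences replaced by sums.

Next we describe the linear mappings to be considered. Let $\eta:[0,\pi]\to[0,1]$ be continuous and nondecreasing, and put
$$K_\eta=\{re^{\mathrm i\theta}:\ |\theta|\le\pi,\ 0\le r\le e^{-|\theta|\eta(|\theta|)}\}.$$
This compact set contains $[0,1]$. It is the unit disc if $\eta=0$, and it has a corner at $1$ if $\eta(0)>0$.

A linear mapping $T$ on $H$ belongs to the class $\mathcal N_\eta$ if there are a real-linear isometry $y\mapsto\hat y$ of $H$ into some $L^2(\Omega;\mathbb C)$ and a measurable $\lambda:\Omega\to K_\eta$ with
$$\langle T^ny,v\rangle=\operatorname{Re}\int_\Omega\lambda^n\,\hat y\,\overline{\hat v}\qquad(y,v\in H,\ n\ge0).\tag{2.2}$$
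Such a mapping is odd and nonexpansive. By the spectral theorem, $\mathcal N_\eta$ contains every normal operator whose complexification has its spectrum in $K_\eta$. It also contains every operator having a normal power dilation of this kind.

Throughout, $f:C\to(-\infty,\infty]$ is proper, convex, lower semicontinuous and even. Then $0$ is a minimizer, and we normalize $f(0)=0$. The resolvent of $f$ is
$$J_kx=\arg\min_{y\in C}\Big[f(y)+\frac1{2k}\|y-x\|^2\Big],\qquad k>0.$$

**Lemma 2.1** (see [7]). The mapping $J_k$ is odd and nonexpansive, and $z=J_kx$ satisfies
$$\langle x-z,y-z\rangle\le k\,(f(y)-f(z))\qquad(y\in C).$$

The next two lemmas are needed only for Theorem 3.6. The first goes back to [10, 9], and the second is a variant of the strong ergodic theorems in [4, 22]. We include their short proofs.

**Lemma 2.2.** If $v_1\in C$ and $v_{n+1}=J_{k_n}v_n$, then $\{v_n\}$ converges strongly.

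**Proof:** The values $f(v_n)$ do not increase. By Lemma 2.1, $\|v_{j+1}-y\|\le\|v_j-y\|$ whenever $f(y)\le f(v_{j+1})$. Taking $y=0$ shows that $\|v_n\|$ converges. Taking $y=-v_l$ gives $2\|v_l\|\le\|v_n+v_l\|$ for $l>n$. Hence $\|v_n-v_l\|^2\le2\|v_n\|^2-2\|v_l\|^2$. ∎

**Lemma 2.3.** Let $T_1,\dots,T_m$ be commuting odd mappings satisfying (2.1), and write $T^s=T_1^{s_1}\cdots T_m^{s_m}$. Let $\pi_n$ be finitely supported probabilities on $\mathbb N_0^m$ such that $\|\pi_n*\mathbf 1_s-\pi_n\|_1\to0$ for every point mass $\mathbf 1_s$. Then $\sum_s\pi_n(s)T^sv$ converges strongly for every $v\in C$.

**Proof:** By (2.1) the orbit of $v$ is bounded, and
$$\|T^{s+r}v+T^{s'+r}v\|^2\le\|T^sv+T^{s'}v\|^2+o(1)\qquad(\min_i r_i\to\infty)$$
uniformly in $s,s'$. The case $s=s'$ shows that $\|T^sv\|$ converges as $\min_i s_i\to\infty$. Therefore
$$\langle T^{s+r}v,T^{s'+r}v\rangle\le\langle T^sv,T^{s'}v\rangle+o(1)$$
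as all coordinates of $s,s',r$ tend to infinity.

Write $u(\pi)=\sum_s\pi(s)T^sv$, and let $\Pi_q$ be the set of finitely supported probabilities on $\{q,q+1,\dots\}^m$. Put $\varrho=\lim_q\inf_{\pi\in\Pi_q}\|u(\pi)\|$. By convexity, $\|u(\pi*\pi')\|^2\le\|u(\pi)\|^2+o(1)$ as $q\to\infty$, uniformly for $\pi,\pi'\in\Pi_q$. For fixed $\pi\in\Pi_q$, the measure $\pi*(\pi_n*\mathbf 1_{(q,\dots,q)})$ lies in $\Pi_q$, and its distance from $\pi_n$ tends to $0$. Thus $\|u(\pi_n)\|\to\varrho$.

The same argument applies to $\frac12(\pi_n+\pi_{n'})$ for any choice of $n'=n'(n)\ge n$. By the parallelogram law, $\{u(\pi_n)\}$ is a Cauchy sequence. ∎

## 3. Main results

In a Hilbert space the algorithm of [15] reads
$$\begin{cases}x_1\in C,\qquad y_{m,n}=z_n=J_{k_n}x_n,\\ y_{i-1,n}=(1-\alpha_n)y_{i,n}+\alpha_nT_i^ny_{i,n}\qquad(i=m,\dots,1),\\ x_{n+1}=y_{0,n}.\end{cases}\tag{3.1}$$
We always assume that
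$$0<a\le\alpha_n\le b<1,\qquad 0<\underline k\le k_n\le\overline k<\infty.\tag{3.2}$$
The solution set $\mathbb F=\bigcap_iF(T_i)\cap\arg\min f$ contains $0$ when the mappings are odd. Until the end of the proof of Theorem 3.3, implied constants depend only on $m,a,b,\underline k,\overline k$.

**Lemma 3.1.** Let $C=H$ and let the $T_i$ be linear and nonexpansive. Then $e_n=\|x_n\|^2-\|x_{n+1}\|^2$ is nonnegative, and for all $i,n,t$:

(i) $\|y_{i,n}-x_n\|^2\lesssim e_n$ and $f(z_n)\lesssim e_n$;

(ii) $\|(I-T_i^n)y_{i,n}\|^2\le2\langle(I-T_i^n)y_{i,n},y_{i,n}\rangle\lesssim e_n$;

(iii) $|\langle x_n-z_n,z_t\rangle|\lesssim e_n+e_t$.

**Proof:** Lemma 2.1 with $y=0$ gives $0\le k_nf(z_n)\le\langle x_n-z_n,z_n\rangle$. Moreover,
$$\|x_n\|^2-\|z_n\|^2=\|x_n-z_n\|^2+2\langle x_n-z_n,z_n\rangle.$$
For $v=(I-T_i^n)y_{i,n}$, nonexpansiveness gives $\|v\|^2\le2\langle v,y_{i,n}\rangle$. Hence
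$$\|y_{i,n}\|^2-\|y_{i-1,n}\|^2\ge2\alpha_n(1-\alpha_n)\langle v,y_{i,n}\rangle.$$
These $m+1$ decrements add up to $e_n$, which proves (i) and (ii). Lemma 2.1 with $y=\pm z_t$ gives
$$|\langle x_n-z_n,z_t\rangle|\le k_nf(z_t)+\langle x_n-z_n,z_n\rangle,$$
and (iii) follows. ∎

The spectral hypothesis enters through a scalar estimate. For $\lambda\in K_\eta$ and integers $1\le n\le t$, put
$$w_n=1-\operatorname{Re}\lambda^n,\qquad g_{n,t}=\lambda^n-1+\frac nt\,(\bar\lambda^t-1).$$

**Lemma 3.2.** Let $D$ be a positive integer and $1/D\le\delta\le\eta(1/D)$. For each $\lambda\in K_\eta$ there are $q_1,\dots,q_D\ge1$ with $\sum_{n\le D}q_n^2\lesssim D\delta^{-1/2}$ such that
$$|g_{n,t}|\lesssim\min\Big\{q_n+q_t,\ 1+\frac{t-n}{n\delta}\Big\}\sqrt{w_nw_t}\qquad(1\le n\le t\le D).$$
The implied constants are absolute.

**Proof:** The case $\lambda=0$ is trivial. By conjugation we may assume $\lambda=e^{-\varepsilon+\mathrm i\theta}$ with $0\le\theta\le\pi$. Then
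$$|1-\lambda^n|^2\le2w_n,\qquad w_n\gtrsim\min\{1,n\varepsilon\}+\operatorname{dist}(n\theta,2\pi\mathbb Z)^2,\tag{3.3}$$
and $\varepsilon\ge\theta\delta$ whenever $D\theta>1$. Set $q_n=1+w_n^{-1/2}$ if $n\theta>1$, and $q_n=1$ otherwise.

Group the indices $n\le D$ with $n\theta>1$ according to a nearest multiple $2\pi p$ of $n\theta$. There are $O(D\theta)$ groups, and in the $p$-th group
$$w_n\gtrsim\min\{1,(p+1)\delta\}+(n\theta-2\pi p)^2.$$
A unimodal sum is at most its maximum plus the corresponding integral. So the sum of $1/w_n$ over this group is $\lesssim1+((p+1)\delta)^{-1}+\theta^{-1}\delta^{-1/2}$. Since $\delta\ge1/D$, we obtain
$$\sum_{n\le D} q_n^2\lesssim D+\delta^{-1}\log(2D)+D\delta^{-1/2}\lesssim D\delta^{-1/2}.$$

We estimate $g_{n,t}$ in three cases.

*Case 1: $t\theta\le1$ and $t\varepsilon\le1$.* In the Taylor expansion of $g_{n,t}$ the terms linear in $\theta$ cancel. By (3.3), $|g_{n,t}|\lesssim n\varepsilon+nt\theta^2\lesssim\sqrt{w_nw_t}$.

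*Case 2: $t\theta\le1$ and $t\varepsilon>1$.* Here $w_t\gtrsim1$ and $n/t\le\min\{1,n\varepsilon\}\lesssim\sqrt{w_n}$. Again $|g_{n,t}|\lesssim\sqrt{w_nw_t}$.

*Case 3: $t\theta>1$.* By (3.3),
$$|g_{n,t}|\le\sqrt{2w_nw_t}\,\Big(w_t^{-1/2}+\frac nt\,w_n^{-1/2}\Big).$$
If $n\theta\le1$, then $w_n\gtrsim(n\theta)^2\ge(n/t)^2$. This gives the bound with $q_n+q_t$.

For the other bound, observe that
$$g_{n,t}=-2w_n+(\bar\lambda^t-\bar\lambda^n)-\frac{t-n}t(\bar\lambda^t-1),\qquad w_n\le\sqrt{w_nw_t}+|\lambda^t-\lambda^n|.$$
Put $r=|\lambda|^n$. Then $1-r\ge rn\varepsilon$ and $1-r\gtrsim\min\{1,n\theta\delta\}\ge n\delta/t$. Consequently
$$|\lambda^t-\lambda^n|\le r(t-n)(\varepsilon+\theta)\le\frac{2(t-n)}{n\delta}(1-r),\qquad\frac{t-n}t\lesssim\frac{t-n}{n\delta}(1-r).$$
Since $1-r\le\sqrt{w_nw_t}$, the second bound follows. ∎

We can now prove the sufficiency of the integral condition.

**Theorem 3.3.** Let $C=H$ and $T_1,\dots,T_m\in\mathcal N_\eta$, and suppose that
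$$\int_0^1\frac{\sqrt{\eta(\theta)}}{\theta}\,d\theta=\infty.\tag{3.4}$$
Then the sequence (3.1) converges strongly to some $p\in\mathbb F$, and $\|x_N-p\|^2\lesssim\|x_N\|^2-\|p\|^2$ for all $N$.

**Proof:** Put $r=\lim\|x_n\|$ and $R_N=\sum_{n\ge N}e_n=\|x_N\|^2-r^2$. Write $e(A)=\sum_{n\in A}e_n$.

*Step 1: a change of time.* Let $\tau_n=\sum_{j<n}j\alpha_j$ and $I_n=(\tau_n,\tau_{n+1})$. Let $x(\cdot)$ be the piecewise affine path with $x(\tau_n)=x_n$. On $I_n$,
$$\dot x=\frac1n\Big[\sum_{i=1}^m(T_i^n-I)y_{i,n}+\frac{z_n-x_n}{\alpha_n}\Big].$$
For $s>0$ put $\Phi_s(\tau)=\langle x(\tau),x(\tau+s)\rangle$, and suppose that $\tau\in I_n$ and $\tau+s\in I_t$. In the derivative of $\Phi_s$, replace $x(\tau)$ and $x(\tau+s)$ by $y_{i,n}$ and $y_{i,t}$ in the terms involving $T_i$. In the remaining terms replace them by $z_n$ and $z_t$. Lemma 3.1 then gives
$$|\Phi_s'(\tau)|\lesssim\frac1n\Big(e_n+e_t+\sum_i|B_i(n,t)|\Big),\tag{3.5}$$
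where, by (2.2) for $T_i$,
$$B_i(n,t)=\langle(T_i^n-I)y_{i,n},y_{i,t}\rangle+\frac nt\langle y_{i,n},(T_i^t-I)y_{i,t}\rangle=\operatorname{Re}\int g_{n,t}\,\hat y_{i,n}\overline{\hat y_{i,t}}.$$
Lemma 3.1(ii) says that $\int w_n|\hat y_{i,n}|^2\lesssim e_n$.

Let $D,\delta$ be as in Lemma 3.2, let $A,A'\subset\{1,\dots,D\}$, and let $\mathcal R\subset A\times A'$ consist of pairs with $n\le t$. Apply the Cauchy–Schwarz inequality first over $\mathcal R$ and then over $\Omega$. This yields
$$\sum_{\mathcal R}|B_i(n,t)|\lesssim W\sqrt{e(A)e(A')},\tag{3.6}$$
where
$$W^2=\min\Big\{(|A|+|A'|)D\delta^{-1/2},\ |A||A'|\max_{\mathcal R}\Big(1+\frac{t-n}{n\delta}\Big)^2\Big\}.$$

*Step 2: averaging over the shift.* For $h\in\mathbb N$ let $L=2^h$ and $\delta_h=\eta(L^{-3})$. Call $h$ *admissible* if $\delta_h\ge1/L$. For such $h$, (3.6) applies with $\delta=\delta_h$ and any $D\in[L,L^3]$.

Fix $N$, let $h$ be large and admissible, and put
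$$\Theta_h=\frac1{L^2}\int_{L^2}^{2L^2}\int_{\tau_N}^{\tau_{L^2}}|\Phi_s'(\tau)|\,d\tau\,ds.$$
The points $(\tau,s)$ belonging to a given pair $(n,t)$ fill an area of at most $nt$. By (3.5),
$$\Theta_h\lesssim\sum_{(n,t)}\frac t{L^2}\Big(e_n+e_t+\sum_i|B_i(n,t)|\Big).\tag{3.7}$$
The pairs which occur satisfy $N\le n<L^2$, $n\le t$, $\tau_{t+1}\ge L^2$ and $\tau_t-\tau_{n+1}\le2L^2$. Hence there is an integer $c=c(a)$ such that
$$L\le t\le cL\quad\text{if }n<L,\qquad t-n\le cL^2/n\quad\text{if }n\ge L.$$
Put $E_j=e([2^j,(c+2)2^j])$, so that $\sum_jE_j<\infty$.

For the pairs with $n<L$, use (3.6) with $A=[N,L)$, $A'=[L,cL]$ and $D=cL$. Their contribution to (3.7) is
$$\lesssim R_N+E_h+\delta_h^{-1/4}\sqrt{R_NE_h}\lesssim R_N+\delta_h^{-1/2}E_h.$$

Next consider the pairs with $2^j\le n<2^{j+1}$, where $h\le j<2h$. Put $\ell=L^2/2^j$ and $D=(c+2)2^j$. Cut the range of $n$ into intervals $A$ of $\ell$ consecutive integers, and let $A'=[\min A,\max A+c\ell]$. The intervals $A'$ lie in $[2^j,D]$ and have bounded overlap. Also $t/L^2\lesssim1/\ell$, and
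$$\frac W\ell\lesssim\min\big\{2^{j-h}\delta_h^{-1/4},\ 1+4^{h-j}\delta_h^{-1}\big\}\le1+\delta_h^{-1/2}\varphi\big(2^{j-h}\delta_h^{1/4}\big),$$
where $\varphi(u)=\min\{u,u^{-2}\}$. These pairs therefore contribute at most a constant times $E_j$ times the last expression.

Adding the contributions, we get
$$\Theta_h\lesssim R_N+\sum_{j\ge h}E_j+\frac{G_h}{\sqrt{\delta_h}},\qquad G_h=E_h+\sum_j\varphi\big(2^{j-h}\delta_h^{1/4}\big)E_j.\tag{3.8}$$

*Step 3: choice of the scales.* For fixed $j$, the number $2^{j-h}\delta_h^{1/4}$ is at least halved when $h$ increases by one. Hence $\sum_h\varphi(2^{j-h}\delta_h^{1/4})\le4$, and so $\sum_hG_h<\infty$.

On the other hand, (3.4) and the monotonicity of $\eta$ give $\sum_h\sqrt{\delta_h}=\infty$. The inadmissible $h$ contribute only a finite amount to this series. Thus $G_h/\sqrt{\delta_h}\to0$ along some sequence of admissible $h\to\infty$, which does not depend on $N$. Passing to a subsequence, we may assume that
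$$\frac1{L^2}\int_{L^2}^{2L^2}x(s)\,ds\rightharpoonup p,\qquad\|p\|\le r.$$

*Step 4: conclusion.* Replacing $x(s)$ by $x(\tau_N+s)$ changes this mean by at most $2\tau_N\|x_1\|/L^2$. So the mean of $\Phi_s(\tau_N)$ over $s\in[L^2,2L^2]$ tends to $\langle x_N,p\rangle$.

At most $1+2/a$ rounds separate $\tau_{L^2}$ from $\tau_{L^2}+s$, and $\|x_{n+1}-x_n\|\to0$. Hence $\Phi_s(\tau_{L^2})\to r^2$ uniformly in $s$. Now (3.8) gives $|r^2-\langle x_N,p\rangle|\lesssim R_N$, and therefore
$$\|x_N-p\|^2\le R_N+2\big(r^2-\langle x_N,p\rangle\big)\lesssim R_N.$$
Thus $x_N\to p$ and $\|p\|=r$. By Lemma 3.1, $T_i^np\to p$, whence $T_ip=p$. Also $f(p)\le\liminf f(z_n)=0$, so $p\in\mathbb F$. ∎

Condition (3.4) cannot be weakened, whatever the parameters are.

**Theorem 3.4.** Suppose that the integral in (3.4) is finite, and let $\{\alpha_n\}$, $\{k_n\}$ satisfy (3.2). Then there are a separable Hilbert space $H$, a normal operator $T$ with spectrum in $K_\eta\cap\{|\arg\lambda|\le1\}$, and a closed subspace $V$ with the following property. Let $C=H$, let $P$ be the orthogonal projection onto $V$, and let $Q=I-P$. Consider any of the data:

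(a) $m=1$, $T_1=T$, $f(x)=\frac12\|Qx\|^2$;

(b) $m=2$, $T_1=T$, $T_2=P$, $f=0$;

(c) (when $\eta=0$) $m=2$, $T_1=T$, $T_2=P+UQ$, $f=0$, where $U$ acts on $V^\perp$ as a direct sum of plane rotations through $2\pi/3$.

Then $\mathbb F=\{0\}$ and $x_n\rightharpoonup0$, but $\{x_n\}$ does not converge strongly for any $x_1$ outside a closed hyperplane. If $\eta=0$, then $T$ is a surjective isometry.

**Proof:** We construct a bump of fixed shape which the algorithm moves to infinity at speed $\omega(n)$. One part of $T$ propels the bump. A second, resonant, part keeps it from being compressed. Implied constants may now depend on $\eta$ and on the fixed choices made below, but not on $n$ or on the starting point.

*Step 1: the speed.* The numbers $d_j=2^{-j}+\sqrt{\eta(2\pi2^{-j})}$, $j\ge1$, are summable. For $t\ge1$ define
$$\frac1{M(t)}=\sum_{j\ge1}d_j\operatorname{sech}\Big(\frac18\log\frac t{2^j}\Big),\qquad\omega(t)=\frac{M(t)}t.$$
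Since $|\operatorname{sech}'|\le\operatorname{sech}$ and $|\operatorname{sech}''|\le\operatorname{sech}$, we have $|tM'|\le M/8$ and $|t^2M''|\lesssim M$. It follows that
$$M(t)\lesssim t^{1/8},\qquad\omega\le\omega-t\omega'\le3\omega,\qquad|t^2\omega''|\lesssim\omega.$$
Dominated convergence gives $M(t)\to\infty$, and termwise integration gives $\int_1^\infty dt/(tM)<\infty$. Write $M_n=M(n)$ and $\omega_n=\omega(n)$. Then the sequence
$$\varepsilon_n=\frac1{nM_n}+n^{-9/8}$$
is summable. Keeping only the term with $2^j\le t<2^{j+1}$ in the series for $1/M$, we find a constant $\kappa\ge0$ such that $\eta(2\pi/t)\le\kappa M(t)^{-2}$ for $t\ge2$. We take $\kappa=0$ if $\eta=0$.

*Step 2: the operator and the subspace.* Choose an integer $n_0\ge7$ with $M(t)\le\sqrt t$ for $t\ge n_0$. For such $t$ put
$$\rho_1=t^{-1/2},\qquad\theta_1=Mt^{-3/2},\qquad\rho_2=\frac{\omega-t\omega'}{2\pi},\qquad\theta_2=-\frac{2\pi}t,$$
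$$\lambda_l=\exp\big(\mathrm i\theta_l-\kappa|\theta_l|M^{-2}\big)\qquad(l=1,2).$$
Since $0<|\theta_l|\le2\pi/t<1$, we have $\lambda_l\in K_\eta\setminus\{1\}$.

Let $\sigma_{n_0}=0$ and $\sigma_{n+1}=\sigma_n+2\alpha_n\omega_n$, so that $\sigma_n\to\infty$. Let $t(s)$, $s\ge0$, be the piecewise affine function with $t(\sigma_n)=n$. Through it we regard $\rho_l$ and $\lambda_l$ as functions of $s$. Define
$$H=L^2(\mathbb R_+;\mathbb R)\oplus L^2(\mathbb R_+;\mathbb C)\oplus L^2(\mathbb R_+;\mathbb C),\qquad T(u,v_1,v_2)=(u,\lambda_1v_1,\lambda_2v_2),$$
with the real part of the usual inner product. Then $T$ is normal and has the required spectrum. It is a surjective isometry if $\kappa=0$.

For real $u\in C_c^\infty(0,\infty)$ put
$$\Gamma u=\big(u,\ \sqrt{\rho_1}\,(u+\mathrm iu'),\ \sqrt{\rho_2}\,(u+\mathrm iu')\big),$$
and let $V$ be the closure of the range of $\Gamma$. For every real $v\in L^2$, the vector $(-\sqrt{\rho_1}\,v,v,0)$ is orthogonal to $V$. So $V^\perp$ is infinite dimensional. Since $F(T)$ is the first summand of $H$, it also follows that $F(T)\cap V=\{0\}$.

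Fix a real $\psi\in C_c^\infty(0,1)$ with $\|\psi\|_2=1$. Set $\psi_n=\psi(\cdot-\sigma_n)$ and $\gamma_n=\Gamma\psi_n$. Then $1\le\|\gamma_n\|\lesssim1$ and $\gamma_n\rightharpoonup0$.

*Step 3: the action of $T^n$ near the bump.* The interval $S_n=[\sigma_n,\sigma_{n+1}+1]$ has bounded length and contains the supports of $\psi_n$ and $\psi_{n+1}$. Let $|F|_*$ be the sum of the supremum norm and the Lipschitz constant of $F$ on $S_n$. This norm is submultiplicative.

We have $\sigma_{2n}-\sigma_n\gtrsim M_n\to\infty$. Hence, for large $n$, $n\le t(s)\le2n$ and $t'(s)\lesssim1/\omega_n$ on $S_n$. Consequently $|t-n|_*\lesssim1/\omega_n$. Moreover $|F|_*\lesssim F(n)$ for every positive function $F(t)$ with $|tF'|\lesssim F$.

Write $\lambda_l^n=e^{Z_l}$, where
$$Z_1=\mathrm in\theta_1-\frac{\kappa n\theta_1}{M^2},\qquad Z_2=2\pi\mathrm i\,\frac{t-n}t-\frac{2\pi\kappa n}{tM^2}.$$
The preceding observations give
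$$|\rho_1|_*\lesssim n^{-1/2},\quad|Z_1|_*\lesssim M_nn^{-1/2},\quad|\rho_2|_*\lesssim\omega_n,\quad|Z_2|_*\lesssim\frac1{M_n},\quad|\rho_l\operatorname{Re}Z_l|_*\lesssim\frac1{nM_n}.$$
In particular, $|Z_l|_*\to0$ and $|\rho_l|_*|Z_l|_*^2\lesssim\varepsilon_n$.

The weights were chosen so that
$$\rho_1\operatorname{Im}Z_1+\rho_2\operatorname{Im}Z_2=\omega(t)+\omega'(t)(n-t).$$
This function equals $\omega_n$ at $s=\sigma_n$. On $S_n$ its $s$-derivative is $\omega''(t)(n-t)t'(s)=O(1/(nM_n))$. Put $\chi_n=\sum_l\rho_l(\lambda_l^n-1)$. Since $|e^Z-1-Z|_*\lesssim|Z|_*^2$ for $|Z|_*\le1$, we conclude that
$$|\chi_n-\mathrm i\omega_n|_*\lesssim\varepsilon_n,\qquad\|(T^{*n}-I)\gamma_{n+1}\|^2\lesssim\varepsilon_n.\tag{3.9}$$

*Step 4: an almost conserved quantity.* Let $u\in C_c^\infty(0,\infty)$ be real. Integrating by parts to remove $u'$ and using (3.9), we get
$$\langle(T^n-I)\Gamma u,\gamma_{n+1}\rangle=\operatorname{Re}\int\chi_n(u+\mathrm iu')(\psi_{n+1}-\mathrm i\psi_{n+1}')=2\omega_n\int u\,\psi_{n+1}'+O(\varepsilon_n\|u\|_2).$$
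Next, $\psi_n=\psi_{n+1}(\cdot+2\alpha_n\omega_n)$. The last two components of $\gamma_{n+1}-\gamma_n$ therefore have norm $\lesssim n^{-1/4}\omega_n\lesssim\varepsilon_n$. Taylor's formula in the first component gives
$$\langle\Gamma u,\gamma_{n+1}-\gamma_n\rangle=-2\alpha_n\omega_n\int u\,\psi_{n+1}'+O(\varepsilon_n\|\Gamma u\|).$$
Let $A_n=I+\alpha_n(T^n-I)$. The main terms cancel, so $|\langle A_nz,\gamma_{n+1}\rangle-\langle z,\gamma_n\rangle|\lesssim\varepsilon_n\|z\|$ for $z\in V$. For $z\in V^\perp$, the same difference equals $\alpha_n\langle z,(T^{*n}-I)\gamma_{n+1}\rangle$. By (3.9), for large $n$,
$$|\langle A_nz,\gamma_{n+1}\rangle-\langle z,\gamma_n\rangle|\lesssim\varepsilon_n\|z\|+\sqrt{\varepsilon_n}\,\|Qz\|\qquad(z\in H).\tag{3.10}$$

*Step 5: the iteration.* In each of the three cases, $\mathbb F=F(T)\cap V=\{0\}$ and
$$x_{n+1}=A_n(P+U_nQ)x_n,$$
where $U_n$ is $(1+k_n)^{-1}I$, $(1-\alpha_n)I$ or $(1-\alpha_n)I+\alpha_nU^n$, respectively. Each $U_n$ is an invertible contraction of $V^\perp$, and $\sup_{3\nmid n}\|U_n\|<1$. So $\|Qx_n\|^2\lesssim e_n$ if $3\nmid n$. By Lemma 3.1(i), $\|Qx_n\|^2\lesssim e_n+e_{n+1}$ for all $n$.

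Lemma 3.1 also gives $\|T^nx_n-x_n\|\to0$ and $\|x_{n+1}-x_n\|\to0$. Hence
$$\|Tx_n-x_n\|\le\|x_n-T^nx_n\|+\|T^{n+1}x_n-x_n\|\to0.$$
Every weak cluster point therefore lies in $F(T)\cap V$, and $x_n\rightharpoonup0$.

Now start the recursion at a large time $N$ from an arbitrary $x_N\in H$. Then $\sum_{n\ge N}\|Qx_n\|^2\lesssim\|x_N\|^2$. Apply (3.10) to $z=(P+U_nQ)x_n$, for which $\langle z,\gamma_n\rangle=\langle x_n,\gamma_n\rangle$, and sum over $n\geq N$. This shows that $\Lambda_N(x_N)=\lim_n\langle x_n,\gamma_n\rangle$ exists and that
$$|\Lambda_N(x_N)-\langle x_N,\gamma_N\rangle|\lesssim\Big(\sum_{n\ge N}\varepsilon_n\Big)^{1/2}\|x_N\|.$$
Since $\|\gamma_N\|\ge1$, the bounded linear functional $\Lambda_N$ is nonzero for large $N$. Fix such an $N$.

The functions $\theta_l$ are strictly monotone, so $1-\alpha_n+\alpha_n\lambda_l^n\ne0$ almost everywhere. Thus every $A_n$ has dense range, and so has the linear map $x_1\mapsto x_N$. Therefore $x_1\mapsto\lim_n\langle x_n,\gamma_n\rangle$ is a nonzero bounded linear functional. It vanishes whenever $\{x_n\}$ converges strongly, because $\gamma_n\rightharpoonup0$. ∎

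**Remark 3.5.** By Theorems 3.3 and 3.4, *the algorithm (3.1) converges strongly for all even $f$, all finite families in $\mathcal N_\eta$ and all starting points if and only if (3.4) holds.* The criterion is the same if only normal operators are admitted. In particular:

(i) For $\eta(\theta)=\log^{-p}(e\pi/\theta)$ with $p\ge0$, strong convergence is guaranteed exactly when $p\le2$.

(ii) For $\eta=0$, case (c) gives two surjective linear isometries for which strong convergence fails with $f=0$ and $\alpha_n=\frac12$.

(iii) For $\eta(\theta)=\min\{\theta,1\}$, the operator $T$ is firmly nonexpansive. Indeed, $e^{-\theta^2}\le\cos\theta$ for $|\theta|\le1$, so $|2\lambda-1|\le1$ on its spectrum.

(iv) If the parameters are constant and each $T_i^n$ is replaced by $T_i$, then these examples iterate one linear averaged mapping, and they converge strongly by [5].

The two ingredients of each example do not commute. When the data commute, symmetry alone is enough, even for nonlinear mappings.

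**Theorem 3.6.** Let $T_1,\dots,T_m:C\to C$ be continuous odd total asymptotically nonexpansive mappings satisfying (C1) and (C2). Suppose that they commute with one another and with every $J_{k_n}$. Then the sequence (3.1) converges strongly to a point of $\mathbb F$.

**Proof:** List the substeps of (3.1) as $u_{j+1}=(1-t_j)u_j+t_jS_ju_j$, where $(S_j,t_j)$ is $(J_{k_n},1)$ or $(T_i^n,\alpha_n)$. Fix $N$, and let $j_N$ be the first substep of round $N$. Define random points by $Y_{j_N}=x_N$ and, with independent choices,
$$Y_{j+1}=\begin{cases}S_jY_j&\text{with probability }t_j,\\ Y_j&\text{with probability }1-t_j.\end{cases}$$
By (2.1), all $u_j$ and $Y_j$ have norm at most $R=(1+\|x_1\|)\prod_n(1+\beta_n)^m$. For $x,y\in C$ in this ball,
$$\|S_jx\pm S_jy\|^2\le\|x\pm y\|^2+\varepsilon_j,$$
where $\varepsilon_j\ge0$ is now a summable sequence independent of $N$.

Put $c_j=t_j(1-t_j)$, $d_j=S_ju_j-u_j$ and $d_j'=\mathbb E(S_jY_j-Y_j)$. If $Y'$ is an independent copy of $Y$, then
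$$\Psi(Y):=\mathbb E\|Y\|^2+\|\mathbb EY\|^2=\tfrac12\mathbb E\|Y+Y'\|^2,$$
so $\Psi(S_jY_j)\le\Psi(Y_j)+\varepsilon_j$. The identity for the squared norm of a convex combination gives
$$\|u_{j+1}\|^2\le\|u_j\|^2+\varepsilon_j-c_j\|d_j\|^2,\qquad\Psi(Y_{j+1})\le\Psi(Y_j)+\varepsilon_j-c_j\|d_j'\|^2.$$
Hence $\sum_jc_j\|d_j\|^2<\infty$, and $\sum_{j\ge j_N}c_j\|d_j'\|^2$ is bounded independently of $N$.

Let $D_j=\mathbb E\|u_j-Y_j\|^2$. Expand the squares of
$$u_{j+1}-Y_j=(u_j-Y_j)+t_jd_j,\qquad u_{j+1}-S_jY_j=(S_ju_j-S_jY_j)-(1-t_j)d_j,$$
and average them with weights $1-t_j$ and $t_j$. We obtain
$$D_{j+1}\le D_j+\varepsilon_j+2c_j\langle d_j,d_j'\rangle-c_j\|d_j\|^2.$$
Since $D_{j_N}=0$, the Cauchy–Schwarz inequality yields
$$\sup_{j\ge j_N}\|u_j-\mathbb EY_j\|^2\le\sup_{j\ge j_N}D_j\to0\qquad(N\to\infty).\tag{3.11}$$

By commutativity, $Y_{j_n}=T^{s(n)}v_n$ with $v_n=J_{k_{n-1}}\cdots J_{k_N}x_N$. The coordinates of $s(n)$ are independent copies of $\sum_{l=N}^{n-1}l\zeta_l$, where the $\zeta_l$ are independent Bernoulli variables with means $\alpha_l$. By Lemma 2.2, $v_n\to v$ for some $v\in C$.

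The law of $l\zeta_l+(l+1)\zeta_{l+1}$ dominates $2a(1-b)$ times the uniform law on $\{l,l+1\}$. Group the summands in disjoint pairs. The law of each coordinate of $s(n)$ is then a mixture of translates of binomial laws $\mathrm{Bin}(K,\frac12)$, with $K\to\infty$ in probability. The $\ell^1$ distance between such a law and its unit translate is twice its largest atom, which tends to $0$ as $K\to\infty$.

Lemma 2.3 therefore shows that $\mathbb E\,T^{s(n)}v$ converges. Also $\mathbb E\|T^{s(n)}v_n-T^{s(n)}v\|\to0$ by (2.1), because all coordinates of $s(n)$ tend to infinity in probability. So $\mathbb EY_{j_n}$ converges for each $N$. By (3.11), $\{x_n\}$ is a Cauchy sequence; let $p$ be its limit.

Since $c_j\|d_j\|^2\to0$, both $y_{i,n}$ and $T_i^ny_{i,n}$ tend to $p$. Thus $T_i^np\to p$ by (2.1), and continuity gives $T_ip=p$. Finally, $\underline kf(z_n)\le\langle x_n-z_n,z_n\rangle\to0$, so $f(p)=0$. ∎

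**Remark 3.7.** (i) Theorems 3.3 and 3.6 require neither Condition (I) nor compactness, in contrast with [15, Theorem 3.5 and Remark 3.6]. The case $m=1$, $f=0$ of Theorem 3.6 is a strong convergence theorem for the iteration of [21], and there the commutativity hypothesis holds automatically. The linear results of [8, 6] concern averages of a single operator, which commute, whereas Theorem 3.3 assumes no commutativity.

(ii) The use of inner products along a shifted orbit comes from [4, 5], and sums of Bernoulli variables were applied to Mann iterations in [12]. A slow drift through infinitely many dimensions also underlies the examples in [14, 16]. Confining a unitary motion by frequent projections is the idea of the quantum Zeno effect [18].

(iii) A point reflection of a Hadamard space cannot replace the linear structure. Glue two copies of the Hilbert space in Güler's example [13] at a minimizer, and put his function on both copies. The result is a convex function on a Hadamard space, invariant under the reflection which exchanges the copies. Its PPA stays in one copy and does not converge strongly.

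**Open Questions:** (i) Is there a geometric counterpart of (3.4) for noncommuting nonlinear odd mappings? (ii) Which compact subsets of the unit disc, not necessarily of the form $K_\eta$, guarantee strong convergence for all normal operators with spectra in them?
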